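# An ε^{8/5} Law for Entropic Optimal Transport between Uniform Samples of the Two-dimensional Torus

Claude

*Autonomous unpublished manuscript*

### Abstract

We compute the error that entropic regularization introduces in quadratic optimal transport between two independent uniform samples of size $N$ on the flat two-dimensional torus. The results hold in expectation, up to factors $N^{o(1)}$, for a regularization $\varepsilon=N^{-a}$ with any fixed $a>1$. The transport cost of the entropic plan exceeds the optimal cost by $N^{3/5}\varepsilon^{8/5}$ if $a\le 13/8$, and by $N^{5/4}\varepsilon^2$ if $a\ge 13/8$. We also determine the total variation distance between the two plans. The exponent $8/5$ differs from the linear, quadratic and exponential rates known for fixed continuous, semi-discrete and discrete marginals. It comes from the dimension $5/4$ of planar loop-erased random walk. The same analysis gives the exponent $8/3$ for near-optimal matchings in this model, whereas the mean-field value is $3$.

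## 1 INTRODUCTION

For probability measures $\rho,\mu$ and $\varepsilon\ge0$, the entropic optimal transport problem with quadratic cost is

$$\min_{\pi\in\Pi(\rho,\mu)}\int d(x,y)^2\,\mathrm d\pi+\varepsilon\,\mathrm{KL}(\pi|\rho\otimes\mu).\tag{$\mathrm P_\varepsilon$}$$

Let $\pi^\varepsilon$ be its solution and $\mathrm W_{2,\varepsilon}^2=\int d^2\,\mathrm d\pi^\varepsilon$. One usually solves $(\mathrm P_\varepsilon)$ in order to approximate $(\mathrm P_0)$, so the size of $\mathrm W_{2,\varepsilon}^2-\mathrm W_2^2$ governs the choice of $\varepsilon$.

Three rates are known for fixed marginals. The error is of order $\varepsilon$ for regular densities (Conforti & Tamanini, 2021). It is exponentially small for finitely supported measures (Cominetti & San Martín, 1994; Weed, 2018). For a regular density and a discrete target, Altschuler, Niles-Weed & Stromme (2022) proved

$$\mathrm W_{2,\varepsilon}^2-\mathrm W_2^2\sim\varepsilon^2\,\frac{\pi^2}{12}\sum_{i<j}\frac{w_{ij}}{\|y_i-y_j\|},\tag{1}$$

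where $w_{ij}$ is the integral of the density over the facet between two Laguerre cells. Delalande (2022) made this expansion non-asymptotic by studying the Hessian of Kantorovich's functional.

These results do not cover a basic use of Sinkhorn's algorithm, in which both marginals are large samples and $\varepsilon$ is lowered until individual points are resolved. The exponential bound applies only below the gap between the two best matchings, which vanishes quickly as the sample size $N$ grows. Above that gap, the general bound is $\varepsilon\log N$. We find the true order of the error on the two-dimensional torus, and a fourth rate appears.

The mechanism is a droplet argument of the kind used for spin glasses (Bray & Moore, 1987). Measure lengths in units of the spacing between points. A square of side $L$ should contain about one cycle of diameter $L$ along which the optimal matching can be changed at unit cost, and this cycle should have $L^{5/4}$ points. Entropy activates it once $N\varepsilon L^{5/4}\ge1$. The fraction of affected points is then $L^{-3/4}=(N\varepsilon)^{3/5}$.

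Caracciolo et al. (2021) measured the dimension $5/4$ numerically for the cycle created by forbidding one matched pair. They also measured a tail exponent close to $3/5$ for its length, and noted the agreement with loop-erased walk. Caracciolo, Sicuro & Sportiello (2026) study spanning trees arising from optimal matchings and their relation to $\mathrm{SLE}_2$. Xu (2026) proved that the expected matching cost equals an expected semi-discrete cost with Dirichlet weights. Mordant (2026) used a change of variables to a shortest-path dual potential in the mean-field model.

Our starting point, Proposition 3.1, is in the spirit of the last two works. It describes the matching through a random spanning tree whose conductances are the summands of (1). The main difficulty comes afterwards. The tree describes the cheapest response to one local change, while $\pi^\varepsilon$ optimizes over all cycles at once, including those that leave the tree many times.

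Section 2 states the results. Section 3 introduces the tree and two estimates, which are proved in Sections 4 and 5. Auxiliary proofs are in the Appendix.

## 2 CONVERGENCE BOUNDS FOR EMPIRICAL ENTROPIC OPTIMAL TRANSPORT

### 2.1 Setting

Let $X_1,\dots,X_N,Y_1,\dots,Y_N$ be independent and uniform on $\mathbb R^2/\mathbb Z^2$, with its geodesic distance $d$. We take $\rho=\frac1N\sum\delta_{X_i}$ and $\mu=\frac1N\sum\delta_{Y_i}$. Almost surely $\pi^0$ is unique and is a matching. For a plan $\pi$, put

$$\Delta(\pi)=\int d^2\,\mathrm d\pi-\mathrm W_2^2,\qquad \|\pi-\pi^0\|_{\rm TV}=1-\pi(\operatorname{supp}\pi^0).$$

### 2.2 Behavior of Plans and Costs

**Theorem 2.1.** *Fix $a>1$ and let $\varepsilon=N^{-a}$. As $N\to\infty$,*

$$\mathbb E\big[\mathrm W_{2,\varepsilon}^2-\mathrm W_2^2\big]=N^{o(1)}\min\big(N^{3/5}\varepsilon^{8/5},\ N^{5/4}\varepsilon^2\big),\tag{2}$$

$$\mathbb E\|\pi^\varepsilon-\pi^0\|_{\rm TV}=N^{o(1)}\min\big((N\varepsilon)^{3/5},\ N^{5/4}\varepsilon\big).\tag{3}$$

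*In both formulas the first term is the minimum exactly when $a\le13/8$.*

**Remark 2.1** (Comparison with the semi-discrete case). If $\rho$ is Lebesgue measure and $\mu$ is a grid of $N$ points, the right side of (1) is of order $N\varepsilon^2$. For every $a>1$, the error (2) is larger by a power of $N$. There is no conflict with exponential convergence for each fixed sample, because the constant in that exponential is random and can be very small.

**Remark 2.2** (Choice of $\varepsilon$). Let $\delta=N^{-b}$ with $0<b\le3/8$. Up to factors $N^{o(1)}$, the regularization at which the expected misplaced mass equals $\delta$ is $\varepsilon=\delta^{5/3}/N$.

### 2.3 Near-optimal Matchings

**Theorem 2.2.** *Fix $a>1$ and let $\varepsilon=N^{-a}$. Add $\varepsilon$ to the cost of each pair used by $\pi^0$, and let $\tilde\pi^\varepsilon$ be an optimal matching for the new costs. Then $\mathbb E\Delta(\tilde\pi^\varepsilon)$ and $\mathbb E\|\tilde\pi^\varepsilon-\pi^0\|_{\rm TV}$ are also given by (2) and (3).*

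*Moreover, fix $b,\eta>0$ and let $\delta=N^{-b}$. With probability tending to one, every plan with $\|\pi-\pi^0\|_{\rm TV}\ge\delta$ satisfies $N\Delta(\pi)\ge N^{-\eta}\delta^{8/3}$.*

For $a\le13/8$, the first part says that the mean of $N\Delta$ is the mean changed fraction raised to the power $8/3$, up to $N^{o(1)}$. Aldous & Percus (2003) introduced this scaling exponent. They obtained the value $3$ by the cavity method in the mean-field model, and by simulation for non-bipartite Euclidean matching.

**Notation.** $B(z,r)$ is a disc and $A(z,r,R)=\{r<|x-z|<R\}$ is an annulus. The letters $c,C$ denote positive constants. We put $n=\sqrt N$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-\kappa})$ for every $\kappa$.

## 3 A GOVERNING TREE

From now on we dilate the torus by $n$, so that the *sites* $Y_i$ have unit density. We identify objects on the torus with their periodic lifts. For $\psi\in\mathbb R^N$ with $\psi_N=0$, the *gap* of site $i$ at $x$ is

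$$g_x(i)=d(x,Y_i)^2+\psi_i-\min_j\big(d(x,Y_j)^2+\psi_j\big).$$

The Laguerre cell of $i$ is $\{x:g_x(i)=0\}$, and $m_i(\psi)$ is its area. When two cells share a facet $e^*$, we join their sites by a segment $e$ with conductance $c_e=|e^*|/|e|$. For almost every $\psi$ and for $i\neq j$, we have $\partial m_i/\partial\psi_j=\frac12\sum_{e=ij}c_e$.

The *uniform spanning tree* of a finite network has law proportional to $\prod_{e\in\tau}c_e$.

**Proposition 3.1.** *Almost surely there is a unique $\psi$ such that each of $X_1,\dots,X_{N-1}$ lies in exactly two cells and the corresponding edges form a spanning tree $\tau$. Moreover:*

1. *$m(\psi)$ is uniform on the simplex $\{m_i\ge0,\ \sum m_i=N\}$ and independent of the sites.*
2. *Given the sites and $\psi$, the tree $\tau$ is the uniform spanning tree of the network.*
3. *Given also $\tau$, the points attached to its edges $e$ are independent and uniform on the facets $e^*$.*

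*Proof.* Fix the sites. Take an optimal dual potential for the transport between the uniform probabilities on the $N-1$ points and on the $N$ sites. Consider the bipartite graph of zero gaps. Each function $d(\cdot,Y_i)^2-d(\cdot,Y_j)^2$ is piecewise affine with nonzero gradient, so this graph almost surely has no cycle. It is connected because $N$ and $N-1$ are coprime. It therefore has $2N-2$ edges. Each point has degree at least two, since $\frac1{N-1}>\frac1N$, and so it has degree exactly two.

Given any $\psi$ as in the statement, root the tree at a site $i$ and match each point to the endpoint of its edge that is farther from $i$. By duality, this is an optimal matching onto the sites other than $i$. Its cost is $\psi_i$ plus a number independent of $i$. Thus the optimal costs determine $\psi$.

On an edge $e=ij$, use as coordinates for the point the difference $\psi_j-\psi_i$ and the arc length $s_e$ along $e^*$. The Jacobian is $1/(2|e|)$. The map from $\psi$ to its differences along a tree is unimodular. Summing over the labelings of the edges gives the joint density

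$$(N-1)!\,N^{1-N}\,\mathrm d\psi\prod_{e\in\tau}\frac{\mathrm ds_e}{2|e|}.$$

This proves 2 and 3. By the matrix-tree theorem, the density of $\psi$ is $(N-1)!\,N^{1-N}|\det(\partial m_i/\partial\psi_j)_{i,j<N}|$. The map $m$ is locally Lipschitz, and it covers the interior of the simplex by semi-discrete duality. By the area formula, the law of $m(\psi)$ dominates the uniform probability, and hence equals it. ∎

We call the sites together with $\psi$ the *environment*. Root $\tau$ at the site $o$ whose cell contains $X_N$. Given the environment, $X_N$ and $\tau$ are independent. Put $x_o=X_N$, and for $v\ne o$ let $x_v$ be the point on the edge from $v$ to its parent. The matching $x_v\mapsto v$ has zero gaps, so it is the optimal one.

Write $g(v,w)=g_{x_v}(w)$. For a permutation $\sigma$ of the sites, the matching $x_v\mapsto\sigma(v)$ has excess cost $\sum_vg(v,\sigma(v))$. For a cyclic permutation we call this sum the *cost of the cycle*. It does not depend on the order of $X_1,\dots,X_N$. Both theorems will follow from an estimate of

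$$\Xi(\lambda)=\max_\sigma\sum_{v:\,\sigma(v)\ne v}\big(\lambda-g(v,\sigma(v))\big).$$

We next describe the networks that occur. Let $h\ge1$. Let $\Phi:\mathbb R^2\to\mathbb R$ be convex and piecewise affine, with locally finitely many pieces, and suppose that $|x-y|\le h$ whenever $x\in\partial\Phi(y)$. The edges of its pieces form a planar graph $G$. The Legendre transform $\Phi^*$ gives the dual graph $G^*$. Dual edges $e,e^*$ are orthogonal, and all edges and faces have diameter at most $2h$.

Put $c_e=|e^*|/|e|$. We call $G$ an *$h$-network* if each disc of radius $r\ge h$ contains at most $100r^2$ vertices of $G$ and at most $100r^2$ of $G^*$. The dual of an $h$-network is an $h$-network, and $\mathbb Z^2$ is a $1$-network.

The lifted network of Proposition 3.1 corresponds to $\Phi^*(x)=\max_i\big(\langle x|Y_i\rangle-\frac12|Y_i|^2-\frac12\psi_i\big)$, where the maximum is over all lifted sites. We call the environment *regular* if this is an $h$-network for $h=\log^5n$.

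**Lemma 3.2.** *The environment is regular w.o.p.*

The proof is in Section A.2. In a regular environment $|\nabla_xg_x(i)-2(x-Y_i)|\le2h$. Hence $g_x(i)\le1$ implies $d(x,Y_i)\le3h$, and $x\mapsto g_x(i)$ is $6h$-Lipschitz on $B(Y_i,2h)$.

Tile the torus by squares of side $r_0\in[h^2,2h^2]$, called *boxes*. Let $\tau^*=\{e^*:e\notin\tau\}$. A *crossing component* of an annulus is a component of the forest induced by $\tau$ on its vertices that comes within $2h$ of both boundary circles. Let $\mathcal C_k(z,r,R)$ be the event that $A(z,r,R)$ has at least $k$ crossing components. Put $\alpha_2=3/4$ and $\alpha_3=2$.

**Theorem 3.3.** *Fix $\eta>0$. For large $N$, the following hold conditionally on the environment, uniformly over regular environments.*

*(a) Let $r_0\le r\le R\le n/10$ and $k\in\{2,3\}$. Given the states of all edges that do not have both endpoints in $A(z,r,R)$, the probability of $\mathcal C_k(z,r,R)$ is at most $C_\eta(r/R)^{\alpha_k-\eta}$.*

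*(b) W.o.p., for every $D$, every path of $\tau$ or $\tau^*$ of diameter $D$ has vertices in at least $n^{-\eta}D^{5/4}$ boxes.*

**Theorem 3.4.** *Put $\theta(\lambda)=\min(\lambda^{3/5},n^{1/2}\lambda)$. If $\lambda=N^{-b+o(1)}$ with $b>0$ fixed, then*

$$\mathbb E\,\Xi(\lambda)=N^{1+o(1)}\lambda\,\theta(\lambda).$$

Section A.1 deduces Theorems 2.1 and 2.2 from Theorem 3.4.

## 4 CROSSING ESTIMATES FOR THE TREE

The exponents in Theorem 3.3 are familiar for lattice spanning trees (Duplantier, 1987; Kenyon, 2000). We need them with arbitrary boundary conditions and with no bounds on individual conductances.

### 4.1 Tools

We use the following standard facts (Lyons & Peres, 2016):

- Wilson's algorithm builds the tree from loop-erased walks, taken in any order.
- The probability that $e\in\tau$ is $c_e$ times the effective resistance across $e$.
- Increasing events that depend on disjoint sets of edges are negatively correlated, and so are decreasing events.
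- In a finite planar network, $\tau^*$ is the uniform spanning tree of the dual network.

We also use two facts about radial $\mathrm{SLE}_2$ aimed at $0$ in the unit disc.

**(S1)** It is a simple curve that touches the circle only at its start and almost surely misses any given interior point other than $0$. Each nontrivial subarc has Hausdorff dimension $5/4$. See Rohde & Schramm (2005) and Beffara (2008), together with the local equivalence of radial and chordal SLE.

**(S2)** For $0<|z|\le1/2$, it meets $B(z,r)$ with probability at most $C(r/|z|)^{3/4}$ (Mackey & Zhan, 2019).

Let $G$ be an $h$-network. A *tree of $G$ on a disc* is the uniform spanning tree of any finite connected network that coincides with $G$ on that disc. The *wired tree* of a disc is obtained by identifying all outside vertices into a root. The *branch* of a vertex is its path to the root.

In this section, limits $r\to\infty$ are uniform over $h$-networks with $h\le\sqrt r$. Curves converge uniformly up to reparametrization. The next four lemmas are proved in the Appendix.

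**Lemma 4.1.** *As $s/h\to\infty$, the random walk on an $h$-network, recentered at its starting point, divided by $s$ and stopped on leaving a fixed disc, converges to Brownian motion.*

Brownian motion surrounds a given disc with positive probability. By planarity we obtain the following *hitting estimate*, valid for $s\ge C_0h$. A walk that starts within distance $s$ of a connected subgraph of diameter at least $s/100$ hits it before moving by $10s$, with probability at least $c$.

**Lemma 4.2.** *Consider the wired tree of a disc containing $B(z,4r)$. Let $\delta$ be small, let $r$ be large given $\delta$, and fix a $\delta r$-net of vertices in $B(z,3r)$. With probability at least $1-Ce^{-c/\sqrt\delta}$, the branch of every vertex of $B(z,r)$ joins a branch of the net before moving by $C\sqrt\delta\,r$.*

**Lemma 4.3.** *Fix distinct points $z_1,\dots,z_J$ of the unit disc. Run Wilson's algorithm for the wired tree of $B(0,r)$ from the vertices nearest to $rz_1,\dots,rz_J$. As $r\to\infty$, the successive loop-erased paths, divided by $r$, converge jointly in law. The $j$-th limit is a reversed radial $\mathrm{SLE}_2$ in the complement of the earlier ones, aimed at $z_j$ and started from harmonic measure.*

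**Lemma 4.4.** *Let $M\ge2$. Let $A=A(z,r,R)$ and $A^+=A(z,r/M,MR)$ with $r/M\ge C_0h$. Alternatively, let $A=B(z,R)$ and $A^+=B(z,MR)$ with $R\ge C_0h$. Take two trees of $G$ on $B(z,2MR)$, each conditioned arbitrarily on edges with no endpoint in $A^+$. The laws of their restrictions to $A$ are within $CM^{-c}$ in total variation.*

### 4.2 Crossings on the Square Lattice

Fix an integer $\nu$ so large that the error in Lemma 4.4 is $O(K^{-3})$ when $M\ge K^\nu/2$.

**Proposition 4.5.** *Let $K$ be large and $R=Kr$. For any tree of $\mathbb Z^2$ on $B(0,2K^\nu R)$ and $k\in\{2,3\}$,*

$$\limsup_{r\to\infty}\mathbb P\big(\mathcal C_k(0,r,R)\big)\le K^{-\alpha_k}(\log K)^C.$$

*Proof.* We write $H$ for any quantity bounded by a power of $\log K$, and we ignore events of probability $O(K^{-3})$. Consider an event determined by the edges in $B(z,R)$. By Lemma 4.4 and translation invariance, its probability is the same, up to $O(K^{-3})$, for all lattice points $z\in B(0,R)$ and all choices of tree. It is therefore enough to bound the expected number of such $z$ at which it occurs, for a tree of our choice.

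*Step 1: near-collisions of long branches.* Take the wired tree. By Lemma 4.2 with $\delta=(\log K)^{-3}$, there is a union $T$ of $H$ net branches such that every branch from $B(0,2R)$ enters $T$ before moving by $R/10$.

Consider the scales $s=100\cdot2^ir\le R/400$. Call $z$ *$s$-plain* if $T\cap B(z,s)$ is contained in an arc of $T$ that has diameter at most $R/10$ and no vertex of degree three or more in $T$. We claim that, for each $s$,

$$\text{the points of }B(0,R)\text{ that are not }s\text{-plain are covered by }H\text{ squares of side }s.\tag{4}$$

If $z$ is not $s$-plain, then $B(z,2s)$ contains two vertices $u,u'$ of $T$ of one of the following kinds:

- (i) Some net branch contains $u'$ but not $u$.
- (ii) $u$ precedes $u'$ on a net branch $\beta$, and $\beta[u,u']$ has diameter greater than $R/10$.

Let $\Gamma$ be a connected set of diameter at least $s$, and stop a walk when it hits $\Gamma$. By the hitting estimate and the Markov property, the number of squares of side $s$ within distance $3s$ of both $\Gamma$ and the walk has a geometric tail. For case (i), apply this to each ordered pair of net points. Take for $\Gamma$ the branch of the first, and use the walk from the second in Wilson's algorithm.

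For case (ii) we adapt the quasi-loop argument of Schramm (2000). Let $S$ be the walk that generates $\beta$, and let $t_j$ be the successive times at which it has moved by $R/300$. From $B(0,20R)$, the walk has probability at least $c/\log K$ of leaving that disc for good within a bounded number of such moves. So at most $H$ of the points $S(t_j)$ lie in $B(0,20R)$.

For each such $j$, cut the loop-erasure of $S[0,t_j]$ each time it has moved by $R/100$. At most $H$ cuts lie in $B(0,10R)$, because the walk passes one of the times $t_i$ between two consecutive cuts. Each of these cuts defines an initial portion $\Gamma$ that is known at time $t_j$. Apply the tail bound to $\Gamma$ and the walk after $t_j$.

These $H$ pairs $(j,\Gamma)$ account for case (ii). Indeed, let $w$ be the first vertex of $\beta$ after $u$ at distance at least $R/20$ from $u$. Let $t_j$ be the first of our times after the last visit to $w$. The part of $\beta$ up to $w$ is an initial portion of the loop-erasure at time $t_j$, and it has a cut between $u$ and $w$. The corresponding $\Gamma$ contains $u$. After $t_j$ the walk visits $u'$ and never hits $\Gamma$. This proves (4).

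*Step 2: inward components.* Each crossing component has a unique vertex whose parent is not in the annulus. Call the component *inward* if this parent lies in the hole, and *outward* otherwise. An inward component contains a path of $T$ from radius $R/2$ to radius $2r$. By Lemma 4.3 and (S2), the expected number of points $z$ with an inward component is at most $HR^2K^{-3/4}$.

Suppose now that $z$ has an inward component and that $\mathcal C_3(z,r,R)$ holds. By (4), at most $Hr^2$ points fail to be $100r$-plain. For any other point, let $s$ be the largest scale at which it is plain. By (4) again, $z$ lies in one of $H$ squares $Q$ of side $2s$, which are determined by $T$.

An arc without branch points has only two ends. So the three crossing components cannot all contain a path of $T$ from $B(z,s)$ to radius $R/2$. Hence one of them is outward, and it contains a branch from $B(z,2r)$ that leaves $B(z,s)$ before meeting $T$.

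Apply Lemma 4.2 at scale $2r$, with a translate of one fixed net of $H$ points. It shows that the branch of some net point $w\in B(z,6r)$ moves by $s/2$ before meeting $T$. Given $T$, this has probability at most $q(w)$, the corresponding probability for a walk started at $w$.

Let $U$ be the set of vertices within distance $8r$ of $T$ and within distance $s$ of $Q$. Let $\mathsf G$ be the Green function of the walk killed on $T$ and at distance $10s$ from $Q$. Optional stopping gives $q(w)s^2/4\le\sum_{w'}\mathsf G(w,w')$. From any point of $U$, the walk is killed within time $Cr^2$ with probability at least $c$. Hence $\sum_{w\in U}\mathsf G(w',w)\le Cr^2$ for every $w'$. By the symmetry of $\mathsf G$,

$$\sum_{w\in U}q(w)\le Cr^2.$$

Summing over the net, the squares and the scales, the expected number of these points $z$ is at most $Hr^2$.

*Step 3: outward components.* If there are $k$ outward components, then $B(z,2r)$ meets $k$ components of the forest induced on $B(z,R)$. This last event is determined by the edges in $B(z,R)$. We estimate it for the free tree, whose dual is wired, and we define $T$ for that dual.

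Call a dual edge an *interface* if it separates two components of the induced forest. Inside $B(z,R-2)$, no dual vertex meets exactly one interface. So an interface in $B(z,R/2)$ extends to a path of $\tau^*$ that reaches radius $R-2$ in both directions. One of these directions consists of its descendants, and therefore the interface belongs to $T$.

For $k=2$, this shows that $T$ passes within $3r$ of $z$, and (S2) applies as before. For $k=3$, two interfaces in $B(z,3r)$ separate different pairs of components. The pair does not change along an arc of $T$ without branch points, so $z$ is not $100r$-plain. By (4) there are at most $Hr^2$ such points. ∎

### 4.3 Proof of Theorem 3.3(a)

We first transfer Proposition 4.5 to an arbitrary $h$-network. Fix $K$, consider the wired tree of $B(0,2K^{\nu+1}r)$, and let $r\to\infty$. By Lemma 4.2, up to an arbitrarily small probability, $\mathcal C_k(0,r,Kr)$ implies that the branches of a fixed finite net contain $k$ disjoint directed crossings of $A(0,2r,Kr/2)$.

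By Lemma 4.3 and (S1), these branches converge to a finite union of simple arcs. Each arc meets the earlier ones only at its terminal point, and the law of the union does not depend on the network. The limits of disjoint crossings share no nontrivial subarc. Two directed paths that meet continue together, so the limits are disjoint once their ends are trimmed.

Now couple the same limit with the wired tree of $\mathbb Z^2$. For large $r$, that tree has $k$ disjoint directed crossings of $A(0,4r,Kr/4)$. These lie in distinct crossing components, because each component has only one vertex whose parent is not in the annulus. Hence, for the wired tree of any $h$-network,

$$\limsup_{r\to\infty}\mathbb P\big(\mathcal C_k(0,r,Kr)\big)\le K^{-\alpha_k}(\log K)^C.\tag{5}$$

To handle boundary conditions, let $a(K)$ be the upper limit, as $r\to\infty$, of the largest conditional probability of $\mathcal C_k(0,r,Kr)$. The maximum is over all trees of $h$-networks on $B(0,2Kr)$ and all conditionings as in the theorem.

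The event $\mathcal C_k$ for an annulus implies the same event for its concentric subannuli. So $a$ is nonincreasing and $a(KK')\le a(K)a(K')$. Thus $\alpha=\lim_{K\to\infty}-\log a(K)/\log K$ exists in $[0,\infty]$.

Split an annulus of ratio $K^{2\nu+1}$ into three annuli of ratios $K^\nu$, $K$ and $K^\nu$. Apply Lemma 4.4 and (5) to the middle one, and the definition of $a$ to the other two. This gives

$$a(K^{2\nu+1})\le a(K^\nu)^2\big(K^{-\alpha_k}(\log K)^C+CK^{-3}\big).$$

If $\alpha$ is finite, we get $(2\nu+1)\alpha\ge2\nu\alpha+\alpha_k$. So $\alpha\ge\alpha_k$ in all cases. Choose $K$ with $a(K)<K^{-\alpha_k+\eta}$ and multiply over consecutive annuli of ratio $K$. Since $r_0\ge h^2$ and $r_0\to\infty$, this proves (a). ∎

### 4.4 Proof of Theorem 3.3(b)

We use an induction on scales, in the spirit of Aizenman & Burchard (1999). Let $\omega>0$ be a small absolute constant. We claim that for $K$ large and then $r$ large, the following holds with probability at least $1-\omega$:

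$$\text{every tree path crossing }A(z,r,2r)\text{ has vertices in at least }k:=\lceil K^{5/4-\eta}\rceil\text{ grid squares of side }r/K.\tag{6}$$

By Lemma 4.4, it suffices to prove this for the wired tree of a disc whose radius is a large multiple of $r$. The same reduction works for $\tau^*$. Compare $\tau$ with the tree of a large simply connected union of faces, whose dual is a tree of $G^*$, and then apply the lemma to $G^*$.

A tree path is the union of two directed paths. So by Lemma 4.2, outside an event of small probability, each crossing contains a subarc of diameter at least $r/4$ of one of finitely many net branches. The claim follows from Lemma 4.3 and (S1), since lower box dimension is at least Hausdorff dimension.

Put $r_j=K^jr_0$, keeping $r_j\le n/\log n$. Call $z$ *$j$-bad* if some tree path inside $A(z,r_j,2r_j)$ comes within $2h$ of both circles and has vertices in fewer than $(k/98)^j$ boxes. No point is $0$-bad. Assume that every point is $j$-bad with probability at most $2\omega$.

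Consider a connected set of $k$ squares of side $r_j$, where diagonal neighbors count as adjacent. It contains $k/49$ squares whose centers are at mutual distance at least $7r_j$. The events that these centers are $j$-bad are monotone and depend on disjoint sets of edges. By negative correlation, half of them occur with probability at most $2^k(2\omega)^{k/98}$.

There are at most $K^2C^k$ such sets near $A(z,r_{j+1},2r_{j+1})$. If (6) holds and none of these sets has half of its chosen centers bad, then $z$ is not $(j+1)$-bad. So $z$ is $(j+1)$-bad with probability at most

$$\omega+K^2\big(C\omega^{1/98}\big)^k\le2\omega,$$

which completes the induction.

The same union bound, with $\lceil\log^2n\rceil$ in place of $k$, shows that w.o.p. every connected set of that many squares of side $r_j$ has a center that is not $j$-bad. Given a path of diameter $D$, take the largest $r_j\le D/\log^3n$. If there is none, the assertion is trivial. Otherwise the path has vertices in at least $(k/98)^j\ge(r_j/r_0)^{5/4-2\eta}$ boxes. Since $\eta$ is arbitrary, (b) follows. ∎

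## 5 BOUNDING $\Xi(\lambda)$

Fix a small $\eta>0$ and a large $\kappa$, and put $p_0=n^{-\eta}$. We work with regular environments. We discard events of probability $O(n^{-\kappa})$, which is harmless because $\Xi(\lambda)\le N\lambda$.

An arrow $v\to w$ between distinct sites is *open* if $g(v,w)\le p_0$. Open arrows have length at most $4h$. The arrow from a site to its parent is always open. Any other arrow of length at most $4h$ is called a *jump*, and we locate it at its tail.

A self-avoiding directed path is *reduced* if, for each of its jumps, the branch of the tail avoids the part of the path after the jump. Subpaths of reduced paths are reduced. A self-avoiding open path with the fewest jumps between two given sites is reduced. So any open path can be replaced by a reduced open path with the same endpoints.

### 5.1 Reduced Paths

Let $\gamma$ be a reduced path from $u$ to $v$. Consider an annulus that stays at distance at least $r_0$ from $u$, $v$, $o$ and the jumps of $\gamma$. Then:

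- **(R1)** If the hole contains a jump but none of $u,v,o$, then $\mathcal C_3$ holds.
- **(R2)** If the annulus separates $v$ from both $u$ and $o$, then $\mathcal C_2$ holds.

In (R1), the path crosses inward before the jump and outward after it. The branch of the tail gives another outward crossing, which is disjoint from the first because $\gamma$ is reduced. In (R2), the path and the branch of $v$ cross in opposite directions. As in Section 4.3, these crossings lie in distinct components.

Given box centers $z_1,\dots,z_J$ and $1\le L\le n$, put

$$d_j=\max\big(1,\min(L,|z_j-z_1|,\dots,|z_j-z_{j-1}|)\big).$$

The *annuli of $z_j$* are centered at $z_j$. Their radii form the components of

$$(100r_0,\ d_j/10)\setminus\bigcup_{l>j}\big[\tfrac12|z_j-z_l|,\ 2|z_j-z_l|\big],$$

and we drop those of ratio less than two. All these annuli are pairwise disjoint and stay at distance at least $25r_0$ from every $z_l$. The hole of an annulus of $z_j$ contains no earlier point. The ratios of the annuli of $z_j$ have product at least $c_Jd_j/r_0$.

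Set $\alpha_0=0$. For fixed $J$ and $k_j\in\{0,2,3\}$, Theorem 3.3(a) gives

$$\mathbb P\big(\mathcal C_{k_j}\text{ holds in all annuli of }z_j,\text{ for all }j\ \big|\ \text{environment}\big)\le n^{o(1)}\prod_jd_j^{-\alpha_{k_j}}.\tag{7}$$

When $z_j$ ranges over a disc of radius $CL$ and the earlier points are fixed,

$$\sum_{z_j}d_j^{-2}\le C_J\log n,\qquad\sum_{z_j}d_j^{-3/4}\le C_JL^{5/4}.\tag{8}$$

So the three crossings forced by a jump pay for the choice of its location. Requiring the jump to be open then yields a power of $p_0$, which is the content of the next lemma.

**Lemma 5.1.** *There is $J=J(\eta,\kappa)$ such that, with probability $1-O(n^{-\kappa})$, the jumps of every reduced open path lie in fewer than $J$ boxes.*

*Proof.* Call the box with center $z$ *sound* if the following holds in $B(z,10r_0)$: each site has $m_i\ge p_0^{1/4}$, and any three sites span a triangle of area at least $p_0^{1/4}$.

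Any $k$ of the masses have joint density at most $1$, and they are independent of the sites. Three uniform points in a disc of radius at least one span an area below $s$ with probability at most $Cs$. By a union bound over the sites involved, $k$ given boxes at mutual distance at least $30r_0$ are all unsound with probability at most $(r_0^Cp_0^{1/4})^k$.

Let $e$ be an edge with an endpoint in a sound box. We bound its effective resistance in the subnetwork of $B(z,10r_0)$. A cut that separates the endpoints of $e$ divides $B(z,5r_0)$ into two unions of cells, each of area at least $p_0^{1/4}$. By the relative isoperimetric inequality, their common boundary has length at least $cp_0^{1/8}$. There are $O(r_0^2)$ edges, so one edge of the cut has conductance at least $r_0^{-C}p_0^{1/8}$. The endpoints of $e$ are therefore joined by a path of such edges. By Rayleigh's principle, $e$ belongs to $\tau$ with probability at most $c_e\,r_0^Cp_0^{-1/8}$, whatever the states of the edges outside this disc.

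Along $e^*$, the gap of a third site is affine. Its slope is $4/|e|$ times the area of the triangle that the site forms with $e$. So a uniform point of $e^*$ has a third gap at most $p_0$ with probability at most $r_0^Cp_0^{3/4}/c_e$. The conductances cancel in the product of the two bounds. Hence a sound box contains an open jump from a site other than $o$ with conditional probability at most $p_0^{1/2}$.

If the conclusion of the lemma fails, some reduced open path has its jumps in exactly $J$ boxes. List the boxes of $o$ and of the two endpoints first, with $k_j=0$. Then list the $J$ jump boxes, with $k_j=3$, as (R1) allows. Among the jump boxes other than that of $o$, choose $k\ge(J-1)/10^4$ at mutual distance at least $30r_0$. Their discs $B(z,10r_0)$ are disjoint from each other and from all the annuli.

Conditioning successively, and then averaging over the environment, we may multiply the bound (7) by $p_0^{k/5}$. By (8) with $L=n$, the sum over all lists is at most $n^{6+o(1)}p_0^{k/5}$. This is $O(n^{-\kappa})$ for $J$ large. ∎

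Let $\mathcal R_L$ be the set of sites $v$ that can be reached by an open path starting at distance at least $L$ from $v$.

**Lemma 5.2.** *With probability $1-O(n^{-\kappa})$, for all $1\le L\le n$, every disc of radius $L$ contains at most $n^\eta L^{5/4}$ sites of $\mathcal R_L$. On this event, a self-avoiding open path of diameter $D$ has at most $n^{2\eta}(1+D)^{5/4}$ vertices.*

*Proof.* We may assume $L\ge n^{\eta/4}$, since smaller discs contain too few sites to matter. Fix a disc of radius $L$ and an integer $q$. Let $Z$ be the number of boxes that contain a site of $\mathcal R_L$ in this disc. Work on the event of Lemma 5.1, and take $q$ such sites $v_1,\dots,v_q$.

For each $v_i$, take a reduced open path that ends at $v_i$, and keep its final part from distance $L/2$. At most $q(J+1)+1$ boxes contain $o$, some $v_i$, or a jump of one of these paths. We can therefore shorten each path further so that it starts at distance at least $L'=c_{q,J}L$ from all those boxes.

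List the box of $o$ with $k_j=0$, then the boxes of the $v_i$ with $k_j=2$, and then the jump boxes of the shortened paths with $k_j=3$. Define the annuli with $L'$ in place of $L$. By (R1) and (R2), the event in (7) occurs. Summing with (8), from the last point to the first, shows that the expectation of $Z^q$ on the event of Lemma 5.1 is at most $n^{2+o(1)}L^{5q/4}$.

The first claim follows from Markov's inequality with $q$ large, and a union bound over dyadic $L$ and a grid of centers. For the second claim, the vertices of the path at distance between $2^j$ and $2^{j+1}$ from its start belong to $\mathcal R_{2^j}$. Sum over $j$. ∎

**Lemma 5.3.** *Let $p\le p_0$ and $L\ge0$. The expected number of sites that lie on a cycle of cost at most $p$ and diameter at least $L$ is at most*

$$N\big(n^{o(1)}p\,(1+L)^{-3/4}+O(n^{-\kappa})\big).$$

*Proof.* The points $X_i$ are exchangeable, so it suffices to bound the probability that $o$ lies on such a cycle. This requires two things.

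First, a second site must have gap at most $p$ at $X_N$. Given the environment, this has probability at most

$$\frac CN\sum_{0<d(Y_i,Y_j)\le4h}\frac{hp}{d(Y_i,Y_j)},$$

whose expectation is at most $Ch^2p$.

Second, by Lemma 5.1, there must be a reduced path from $o$ to distance $L/2$ whose jumps lie in fewer than $J$ boxes. Given the environment, this is a property of $\tau$ and $o$ alone. We claim that it has conditional probability at most $n^{o(1)}(1+L)^{-3/4}$ for each value of $o$.

This is trivial for $L\le r_0^2$. Otherwise, stop the path inside $B(o,L/2)$ at a vertex at distance at least $L'=c_JL$ from $o$ and from all its jumps. List the box of $o$ with $k_1=2$, and then the remaining jump boxes with $k_j=3$. The claim follows from (R1), (R2), (7) and (8), with $L'$ in place of $L$.

Since $X_N$ and $\tau$ are conditionally independent, the two bounds multiply. ∎

### 5.2 Upper Bound in Theorem 3.4

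Take $\eta$ small compared with $b$, and let $\sigma$ attain $\Xi(\lambda)$. Each cycle of $\sigma$ of length $\ell$ costs at most $\lambda\ell$. It suffices to show that $\sigma$ moves at most $n^{C\eta}N\theta(\lambda)$ sites on average. Put $\ell_0=\lfloor p_0/(2\lambda)\rfloor$.

Consider first the cycles with length in $[\ell,2\ell]$, where $\ell\le\ell_0$. They cost at most $2\lambda\ell\le p_0$. By Lemma 5.2, their diameters satisfy $1+D\ge(n^{-2\eta}\ell)^{4/5}$, and they exist only if $\ell\le n^{5/4+2\eta}$. By Lemma 5.3, they contain at most $n^{C\eta}N\lambda\ell^{2/5}$ sites on average. The sum over dyadic $\ell$ is at most

$$n^{C\eta}N\lambda\min\big(\lambda^{-2/5},n^{1/2}\big)=n^{C\eta}N\theta(\lambda).$$

Now consider a cycle longer than $\ell_0$. For at least half of its sites, the $\ell_0$ preceding arrows have total gap at most $2\lambda\ell_0\le p_0$. By Lemma 5.2, these sites belong to $\mathcal R_L$ with $L=c(n^{-2\eta}\ell_0)^{4/5}$. Over all such cycles, their number is at most

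$$Cn^\eta NL^{-3/4}\le n^{C\eta}N\lambda^{3/5}.$$

This case occurs only if $\ell_0\le n^{5/4+2\eta}$, and then $\lambda^{3/5}\le n^{C\eta}\theta(\lambda)$. ∎

### 5.3 Lower Bound in Theorem 3.4

Put

$$L=\min(\lambda^{-4/5},n^{1-2\eta}),\qquad\ell=n^{-2\eta}L^{5/4},\qquad p=\lambda\ell/2\le p_0.$$

Call a cycle *useful* if it has cost at most $p$, length at least $\ell$, and diameter between $L/2$ and $2n^\eta L$. We first show that $o$ often lies on a useful cycle.

Choose $cN/L^2$ disjoint discs $B(z,11L)$. For each of them, Theorem 3.3(a) shows that $\mathcal C_2(z,12L,n^\eta L)$ fails with probability at least $1/2$. When it fails, any two sites of the disc are joined by a tree path inside $B(z,n^\eta L)$.

Since $\tau$ has no cycle, $\tau^*$ contains a self-avoiding path from near $z$ to radius $10L$. Let $\zeta$ be the part of this path between its first exits from $B(z,3L)$ and from $B(z,6L)$.

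Take $e^*\in\zeta$, and let $v,w$ be the endpoints of $e$. Together with the tree path from $v$ to $w$, the edge $e$ forms a planar cycle that the dual path crosses exactly once. This cycle encloses one of the two remaining parts of the dual path. Its diameter is therefore at least $2L$.

Suppose that $X_N$ falls within distance $p/(6h)$ of $e^*$. Then $g(o,v)\le p$ and $g(o,w)\le p$. The branches of $v$ and $w$ together contain the tree path between them, so one of these branches has diameter at least $L/2$. Closing it with an arrow from $o$ gives a cycle of cost at most $p$ inside $B(z,n^\eta L)$. By Theorem 3.3(b), this cycle is useful.

By Theorem 3.3(b) again, the $p/(6h)$-neighborhood of $\zeta$ has area at least $n^{-2\eta}pL^{5/4}$. Sum over the discs and use exchangeability. The expected number of sites on useful cycles is then at least

$$c\,n^{-2\eta}NpL^{-3/4}.$$

All these sites belong to $\mathcal R_{L/4}$. Take a maximal family of disjoint useful cycles, and mark one site on each. Every site of a useful cycle is within distance $4n^\eta L$ of a marked site. By Lemma 5.2, each marked site accounts for at most $Cn^{3\eta}L^{5/4}$ of them. So the family has expected size at least $c\,n^{-5\eta}NpL^{-2}$.

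Each member of the family contributes at least $\lambda\ell-p=p$ to $\Xi(\lambda)$. Therefore

$$\mathbb E\,\Xi(\lambda)\ge n^{-C\eta}N\lambda^2L^{1/2}\ge n^{-C\eta}N\lambda\,\theta(\lambda).$$

Letting $\eta\to0$ in both bounds proves Theorem 3.4. ∎

## A APPENDIX

### A.1 Proofs of Theorems 2.1 and 2.2

Put $t=N\varepsilon$. Write a plan as $\pi=P/N$, where $P$ is doubly stochastic and its row $v$ corresponds to $x_v$. Define

$$\operatorname{off}(P)=\sum_{v\ne w}P_{vw}=N\|\pi-\pi^0\|_{\rm TV},\qquad\operatorname{exc}(P)=\sum_{v,w}g(v,w)P_{vw}=N^2\Delta(\pi).$$

By Birkhoff's theorem, for every $\lambda>0$,

$$\lambda\operatorname{off}(P)-\operatorname{exc}(P)\le\Xi(\lambda).\tag{9}$$

The entropic plan maximizes $t\mathcal H(P)-\operatorname{exc}(P)$, where $\mathcal H(P)=-\sum P_{vw}\log P_{vw}$. Testing the average of the identity and a permutation that attains $\Xi(t)$ shows that the maximum is at least $\Xi(t)/2$.

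On the diagonal, use $-x\log x\le1-x$. Off the diagonal, use $-x\log x\le x\log(1/y)+y$ with $y=N^{-\kappa-2}$. This gives $\mathcal H\le\Lambda\operatorname{off}+N^{-\kappa}$, where $\Lambda=1+(\kappa+2)\log N$. Hence the entropic plan satisfies

$$\tfrac12\Xi(t)+\operatorname{exc}\le t\Lambda\operatorname{off}+N^{-\kappa}.\tag{10}$$

The matching $\tilde\pi^\varepsilon$ also satisfies (10), since for it $\Xi(t)+\operatorname{exc}=t\operatorname{off}$. We treat both plans together, with $\kappa$ large.

Inequality (9) with $\lambda=2t\Lambda$, combined with (10), gives $t\Lambda\operatorname{off}\le\Xi(2t\Lambda)+N^{-\kappa}$. From this, (10) and Theorem 3.4,

$$\mathbb E\operatorname{off}=N^{1+o(1)}\theta(t),\qquad\mathbb E\operatorname{exc}\le N^{1+o(1)}t\,\theta(t).$$

Next apply (9) with $\lambda=N^{-\eta}t$. Since $\theta(\lambda)\le N^{-3\eta/5}\theta(t)$, we get $\mathbb E\operatorname{exc}\ge N^{1-\eta-o(1)}t\,\theta(t)$ for every $\eta>0$. This proves (2) and (3) for both plans.

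Finally, take $\lambda=N^{-\eta/2}\delta^{5/3}$. By Theorem 3.4 and Markov's inequality, $\Xi(\lambda)\le\lambda N\delta/2$ with probability tending to one. On that event, (9) gives the last statement of Theorem 2.2. ∎

### A.2 Proof of Lemma 3.2

Much finer displacement estimates are given by Goldman, Huesmann & Otto (2021). A short argument suffices here. The bounds on the number of vertices follow from Chernoff's inequality and Euler's formula. It remains to bound the Lipschitz constant $D$ of the periodic function $u=\Phi-|\cdot|^2/2$.

The Monge–Ampère measure of $\Phi$ is $\bar\mu=\sum m_i\delta_{Y_i}$. Let $\chi_s$ be the heat kernel at time $s^2$, and put $F=\nabla\Delta^{-1}(\bar\mu-1)*\chi_1$, where $\Delta$ is now the Laplacian. Then $F(z)=\sum m_ik(z-Y_i)$, where $k$ has mean zero and $|k(z)|\le C/(1+|z|)$.

By Proposition 3.1, the masses are independent of the sites, and w.o.p. they are all at most $\log^2n$. Bernstein's inequality on a fine grid then gives $\|F\|_\infty\le w:=\log^4n$ w.o.p. We show that this implies $D\le Cw$.

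In the sense of distributions,

$$\bar\mu-1=\Delta u+\partial_{12}(\partial_1u\,\partial_2u)-\tfrac12\partial_{11}(\partial_2u)^2-\tfrac12\partial_{22}(\partial_1u)^2.$$

This is a direct computation for smooth $u$, and it extends by mollification. Since $\|\nabla^3\Delta^{-1}\chi_s\|_{L^1}\le C/s$, we get

$$\|\nabla u*\chi_s\|_\infty\le w+CD^2/s\qquad(s\ge1).\tag{11}$$

Suppose that $D/w\to\infty$ along a sequence. Choose $z$ with $|\nabla u(z)|\ge D/2$. The $1$-Lipschitz functions $y\mapsto D^{-2}(u(z+Dy)-u(z))$ have a subsequential limit $u_\infty$. The rescaled measures $\bar\mu$ converge to Lebesgue measure, because $\bar\mu*\chi_1-1=\operatorname{div}F$.

Thus $|\cdot|^2/2+u_\infty$ is an entire Alexandrov solution of $\det\nabla^2=1$. By the Jörgens–Calabi–Pogorelov theorem it is quadratic (see Figalli, 2017). Hence $u_\infty$ is affine, and its slope is at least $1/2$ by convergence of subgradients. But (11) with $s=MD$ bounds this slope by $C/M$ for every $M$, a contradiction. ∎

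### A.3 Proof of Lemma 4.1

We combine a finite-volume consistency estimate (Eymard, Gallouët & Herbin, 2000) with a length–area argument. Gurel-Gurevich, Jerison & Nachmias (2020) use related ideas for orthodiagonal maps. Write $\mathcal E(f)=\sum c_e\,df(e)^2$.

The Laplacian of $\Phi$ gives mass $|e||e^*|$ to the edge $e$. By the divergence theorem,

$$\sum_{e\subset B(z,s)}c_e|e|^2=\sum_{e\subset B(z,s)}|e||e^*|\le4\pi s^2\qquad(s\ge h).\tag{12}$$

The polygons $\partial\Phi(v)$ tile the plane. For a function $f$ on the vertices, let $\tilde f$ equal $f(v)$ on $\partial\Phi(v)$. By Cauchy–Schwarz and (12), for $U\subset B(z,s)$,

$$|D\tilde f|(U)\le Cs\,\mathcal E(f)^{1/2},\tag{13}$$

where only the edges within distance $3h$ of $U$ enter the energy.

The walk is a martingale, since $\sum_{v'}c_{vv'}(v'-v)$ is the integral of the unit normal around the polygon $\partial\Phi(v)$. Let $u$ be the real or imaginary part of $z^2$, and let $u^\dagger$ be its harmonic conjugate. The flow $e\mapsto du^\dagger(e^*)$ has zero divergence. Evaluating derivatives at the midpoints of $e$ and $e^*$ gives

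$$|c_e\,du(e)-du^\dagger(e^*)|\le2h|e^*|.$$

Let $\hat u$ be discrete harmonic in $B(0,s)$ and equal to $u$ outside, and put $f=\hat u-u$. Then $\mathcal E(f)=-\sum(c_e\,du(e)-du^\dagger(e^*))\,df(e)$. By (12), $\mathcal E(f)\le Ch^2s^2$.

By (13) and Fubini's theorem, each horizontal or vertical strip of width $l=\sqrt{hs}$ contains a line on which $|\tilde f|\le Chs^2/l$. Apply the maximum principle to $\hat u$ in the rectangles between these lines. It gives

$$\|f\|_\infty\le Chs^2/l+Csl=o(s^2).$$

Parametrize the rescaled walk by its quadratic variation. It is then tight, as a martingale with vanishing steps. Every limit $Z$ is a continuous martingale, and the estimate above shows that $Z^2$ is a martingale too. So $Z$ is a time-changed planar Brownian motion. ∎

### A.4 Proof of Lemma 4.2

This is the finiteness argument of Schramm (2000). Run Wilson's algorithm from nets of spacing $s_j=2^{-j}\delta r$ in $B(z,(1+2^{1-j/2})r)$, for $j=0,1,\dots$. Once $s_j$ is of order $C_0h$, use all the remaining vertices.

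Until it has moved by $\sqrt{s_jr}$, a walk from the $(j+1)$-th net stays within $Cs_j$ of the tree already built. By the hitting estimate, it moves that far before joining the tree with probability at most $Ce^{-c\sqrt{r/s_j}}$. The net has at most $C(r/s_j)^4$ points, and this also holds at the last stage because $h\le\sqrt r$. Sum these probabilities over $j$, and note that $\sum_j\sqrt{s_jr}\le C\sqrt\delta\,r$. ∎

### A.5 Proof of Lemma 4.3

We use Theorem 1.1 of Yadin & Yehudayoff (2011), which extends Lawler, Schramm & Werner (2004). It concerns a locally finite irreducible weighted graph, drawn with non-crossing straight edges and with a vertex at $0$. Suppose that along a sequence of scales $\delta_k\to0$, the rescaled walk from $0$, stopped on leaving the unit disc $\mathbb U$, converges to Brownian motion. Then, along the same sequence, the loop-erasure of its reversal converges to radial $\mathrm{SLE}_2$ started from a uniform boundary point. Recall also that reversal and loop-erasure commute in law.

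We first pass from one graph to a sequence of networks $G_k$. Let $V$ be an analytic Jordan domain, and let the starting vertices $v_k$ converge to a point of $V$. Map $V$ conformally onto $\mathbb U$, sending a point of a face adjacent to $v_k$ to $0$. Replace the image edges by polygonal paths with the same total resistances.

Now nest these finite graphs. Start from a single vertex at $0$. At step $k$, dilate the $k$-th graph so much that everything built so far lies inside its face containing $0$. Join the earlier part to $v_k$ by one polygonal path, which starts from a boundary vertex and runs outside the previous disc. At the $k$-th scale, the earlier part only adds excursions within a single small face. So Lemma 4.1 and the quoted theorem show that the loop-erased walk of $G_k$ in $V$ converges to $\mathrm{SLE}_2$ in $V$.

We now argue by induction on $j$, coupling the earlier paths so that they converge almost surely. By (S1), the complement $U$ of their limits in the disc is simply connected, contains $z_j$, and has locally connected boundary. Let $f:\mathbb U\to U$ be conformal with $f(0)=z_j$, and put $V=f(\vartheta\mathbb U)$ with $\vartheta<1$. The map $f$ is continuous up to the boundary. So $\mathrm{SLE}_2$ in $V$ tends to $\mathrm{SLE}_2$ in $U$ as $\vartheta\to1$.

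It remains to compare the two discrete loop-erasures. Fix $\delta_1>0$. Choose $\delta_2$ small, then $\vartheta$ close to $1$, and then $k$ large. By iterating the hitting estimate, both of the following hold with probability close to one:

- After leaving $V$, the walk is absorbed before moving by $\delta_2$.
- After first coming within $2\delta_2$ of the absorbing set, it is absorbed before moving by $\delta_1$.

On this event, the loop-erasures at the exit from $V$ and at absorption agree up to a vertex within $2\delta_2$ of the absorbing set. Their remaining parts have diameter at most $2\delta_1$. This completes the induction. ∎

### A.6 Proof of Lemma 4.4

We treat the annulus. For the disc, omit the inner shell below. We may assume that $M$ is large.

Condition on all edges with no endpoint in $A^+$. The remaining tree edges form the determinantal process of a space $\mathsf S$ of gradients, equipped with the inner product $\mathcal E$. We have $\mathsf S_W\subset\mathsf S\subset\mathsf S_F$. Here $\mathsf S_F$ consists of all gradients. The space $\mathsf S_W$ consists of the gradients of functions that take one constant value in the hole of $A^+$ and another outside $A^+$.

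Inclusion of spaces implies stochastic domination (Lyons, 2003). So the total variation distance is at most twice the difference between the expected numbers of edges in $A$ for the two extreme processes. This difference is $\sum_i\mathcal E_A(f_i)$, where the $df_i$ form an orthonormal basis of $\mathsf S_F\ominus\mathsf S_W$. The elements of this space are gradients of functions $f$ that are harmonic in $A^+$ and have zero flux through it.

Let $\chi$ be a radial cutoff that equals $1$ on $A(z,r/4,4R)$ and decreases linearly to $0$ across the shells $A(z,r/8,r/4)$ and $A(z,4R,8R)$. Test the equation with $\chi^2f$. Because the flux is zero, we may subtract a different constant on each shell. This gives

$$\mathcal E_A(f)\le4\sum_ec_e\,d\chi(e)^2\big(\bar f(e)-f(v_e)\big)^2.\tag{14}$$

Here $\bar f(e)$ is the mean of $f$ at the endpoints of $e$, and $v_e$ is a fixed vertex of the shell that $e$ meets. By (12), $\sum c_e\,d\chi(e)^2\le C$.

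Suppose $f$ is harmonic on $A(z,s,32s)$. By (13), we can find a circle on each side of $A(z,2s,16s)$, and a segment joining the two circles, along which $\tilde f$ varies by at most $C\mathcal E_{A(z,s,32s)}(f)^{1/2}$. The maximum principle gives the same bound for the oscillation of $f$ on $A(z,2s,16s)$.

Let $A'=A(z,r/32,32R)$. Together with (14), the oscillation bound yields $\mathcal E_A(f)\le C(\mathcal E_{A'}(f)-\mathcal E_A(f))$. Hence $\mathcal E_A(f)\le(1-c)\mathcal E_{A'}(f)$. Iterating over growing annuli gives $\mathcal E_{A'}(f)\le CM^{-c}\mathcal E(f)$.

For each edge in (14), we therefore have

$$\sum_i\big(\bar f_i(e)-f_i(v_e)\big)^2=\sup_{\mathcal E(f)\le1}\big(\bar f(e)-f(v_e)\big)^2\le CM^{-c},$$

where the supremum is over the same space. Summing (14) over the basis proves the lemma. ∎
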